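\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mJ}{\mathcal J}
\newcommand{\mL}{\mathcal L}
\newcommand{\mN}{\mathcal N}
\newcommand{\mP}{\mathcal P}
\newcommand{\mQ}{\mathcal Q}
\newcommand{\mX}{\mathcal X}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Gen}{\operatorname{Gen}}
\newcommand{\wh}{\widehat}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
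\newcommand{\balpha}{{\boldsymbol\alpha}}

\begin{document}

\title{Generative Modelling versus Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when conditional generative modelling is harder than regression. Suppose that the regression functions of all Lipschitz statistics of the response lie in a class that can be learned at rate $n^{-\rho}$. For a univariate response and an arbitrary class, we show that the conditional distribution can be learned at the same rate in averaged Wasserstein distance, provided that $\rho>1/4$. The threshold is sharp: the worst-case rate is $n^{-1/4}\sqrt{\log n}$ for $\rho=1/4$ and $n^{-2\rho/(3-4\rho)}$ for $\rho<1/4$. We also find the worst-case exponent for multivariate responses, and the minimax rates, up to constants, on a scale of smoothness classes ranging from Sobolev to H\"older.
\end{abstract}

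\section{Introduction}

A conditional generative model produces new responses $Y$ for a given covariate $X$. By averaging its outputs one can estimate the conditional expectation of any statistic of $Y$, so a good generator solves infinitely many regression problems at once. One would therefore expect a generator to need more data than a single regression function.

Schmidt-Hieber and Zamolodtchikov \cite{SZ} proved that this need not be so. They consider $X\in[0,1]^d$ and $Y\in\RR$, and evaluate a generator by the averaged Wasserstein-$1$ distance between conditional distributions. For $\beta=\ell+\gamma$ with integer $\ell\ge0$ and $\gamma\in(0,1]$, they assume that the conditional cumulative distribution function (cdf) satisfies
\begin{align}\label{eq.SZ}
\int_\RR\big|\partial^\balpha F(t|x)-\partial^\balpha F(t|x')\big|\,dt\le K\|x-x'\|^\gamma,\qquad|\balpha|=\ell .
\end{align}
They show that regression is a sub-problem of their model, and that the regression rate $n^{-\beta/(2\beta+d)}$ is attained.

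The integral in \eqref{eq.SZ} gives this assumption a second meaning. If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, then
\[
f_\phi(x):=\E[\phi(Y)|X=x]=\int_\RR\phi'(t)\big(\1(t\ge0)-F(t|x)\big)\,dt .
\]
Whenever one may differentiate under the integral, the left-hand side of \eqref{eq.SZ} equals $\sup_\phi|\partial^\balpha f_\phi(x)-\partial^\balpha f_\phi(x')|$. So \eqref{eq.SZ} says that \emph{all the regression functions $f_\phi$ lie in one H\"older ball}. In this form the assumption makes sense for any function class and any response dimension, and it raises the question of a converse to the reduction in \cite{SZ}. If all $f_\phi$ lie in a class $\mF$ on which regression has rate $n^{-\rho}$, at what rate can one learn to generate $Y$ given $X$? In particular, is the equality of the two rates a general principle, or a property of H\"older balls?

The minimax results for this loss that we know of \cite{DMP,SZ,TY,PMK} all assume H\"older regularity in the covariate, and cannot separate these two explanations. We show that each is right in its own range. For univariate $Y$, generation is no harder than regression on every class with $\rho>1/4$. For every $\rho\le1/4$ it is strictly harder on a Sobolev-type ball, and the H\"older ball is the only member of its smoothness scale on which the rates agree.

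Section \ref{sec.setup} introduces the loss, the estimators and the assumptions. Section \ref{sec.upper} gives an upper bound for arbitrary classes, refines it for smoothness classes, and discusses related work. Section \ref{sec.lower} gives the lower bounds. It also shows that weighted empirical cdfs, including the estimator of \cite{SZ}, are suboptimal away from the H\"older case. Section \ref{sec.conclusion} lists what remains open. The proofs are in the appendix.

\medskip
\textbf{Notation.} For vectors, $\|\cdot\|$ is the maximum norm and $\|\cdot\|_q$ the $\ell_q$ norm. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $\|\cdot\|_{L^q}$ refers to Lebesgue measure. We write $\nu\phi=\int\phi\,d\nu$. The set of functions $\phi\colon\RR^k\to\RR$ that are $1$-Lipschitz for $\|\cdot\|$ and vanish at $0$ is $\Lip$. A number $h\in\{1,\frac12,\frac14,\dots\}$ is called dyadic, and $\mQ_h$ is the partition of $[0,1]^d$ into cubes of side $h$. The smallest eigenvalue of a symmetric matrix $D$ is $\lambda_{\min}(D)$. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the model.

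\section{Problem setup}\label{sec.setup}

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. The covariate takes values in a probability space $(\mX,\mu)$ and has law $P_X$. The response takes values in $\RR^k$ and has law $P_x$ given $X=x$.

\subsection{Model and loss}

An estimator is a probability kernel $x\mapsto\wh P_x$ that depends measurably on the sample. Its loss is
\[
\mL(\wh P,P):=\int W_1(\wh P_x,P_x)\,dP_X(x),\qquad W_1(\nu,\nu')=\sup_{\phi\in\Lip}|\nu\phi-\nu'\phi| .
\]
For $k=1$ this is the loss of \cite{SZ}: it is the mean absolute difference between the outputs of the true and the estimated conditional quantile function, when both are fed the same covariate and the same uniform variable.

Let $\mF$ be any class of measurable functions $\mX\to[-1,1]$. No convexity or other structure is assumed. Our benchmark is the minimax regression risk
\[
\Reg_n(\mF):=\inf_{\wh f}\sup_{f\in\mF}\E\|\wh f-f\|_\mu ,
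\]
where $\wh f$ is based on $n$ independent copies of $(X,f(X)+\xi)$, with $X\sim\mu$ and an independent standard normal $\xi$.

\subsection{Wavelet regression estimators}\label{sec.estimators}

We expand $\phi$ in wavelets, estimate the regression functions of the wavelets, and choose a probability measure that agrees with the result.

Let $(\omega_\lambda)$ be an orthonormal basis of $L^2(\RR^k)$ of tensor-product Daubechies wavelets of class $C^2$. The elements of level $j\ge j_0$ have the form $2^{jk/2}\omega(2^j\cdot-z)$, and level $j_0$ also contains the scaling functions. We take $j_0$ so large that all supports have diameter at most $1/4$. To handle unbounded responses we use the partition of unity
\[
\chi_0(y):=\min\{1,(2-\|y\|)_+\},\qquad\chi_m(y):=\chi_0(2^{-m}y)-\chi_0(2^{1-m}y),\quad m\ge1 .
\]
For $\phi\in\Lip$ put $\phi_m(v):=2^{-m}(\chi_m\phi)(2^mv)$. This function is supported in $\{\|v\|\le2\}$ if $m=0$, and in $\{1/2\le\|v\|\le2\}$ if $m\ge1$. Let $\Lambda_{mj}$ index the basis functions of level $j$ whose support meets that set, so that $t_{mj}:=|\Lambda_{mj}|\asymp2^{jk}$. Define the vectors
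\begin{align*}
\psi_{mj}(y)&:=c_0\,2^{m-j(1+k/2)}\big(\omega_\lambda(2^{-m}y)-\omega_\lambda(0)\big)_{\lambda\in\Lambda_{mj}},\\
c_{mj}(\phi)&:=c_0^{-1}2^{j(1+k/2)}\big(\langle\phi_m,\omega_\lambda\rangle\big)_{\lambda\in\Lambda_{mj}},
\end{align*}
and $g_{mj}(x):=P_x\psi_{mj}$. The small constant $c_0$ is fixed in Lemma \ref{lem.wavelet}. Given $J>j_0$ and estimators $\wh g_{mj}$ of $g_{mj}$, set
\[
\wh f_\phi(x):=\sum_{m\ge0}\ \sum_{j_0\le j<J}c_{mj}(\phi)^T\wh g_{mj}(x).
\]
Fix a $W_1$-dense sequence of probability measures with finite first moment. Our estimator $\wh P_x$ is the first member $\nu$ of this sequence for which
\begin{align}\label{eq.estimator}
\sup_{\phi\in\Lip}\big|\nu\phi-\wh f_\phi(x)\big|
\end{align}
is within $1/n$ of its infimum over the sequence.

It remains to choose $\wh g_{mj}$. Under the assumptions below, for each sign vector $s\in\{\pm1\}^{\Lambda_{mj}}$ the variable $s^T\psi_{mj}(Y)$ has a regression function in $\mF$ and conditional second moment at most $\sigma_{mj}^2$, where
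\[
\sigma_{mj}:=2^{-j-m\delta/2}
\]
and $\delta$ is the tail parameter of Assumption \ref{ass}. Let $\wh f_s$ be the estimator of this regression function given by Lemma \ref{lem.regression}, with $\sigma=\sigma_{mj}$ and a confidence parameter $t$. We use three rules.
\begin{enumerate}
\item[(I)] \emph{Averaging.} Take $t=1$ and $\wh g_{mj}:=2^{-t_{mj}}\sum_s s\,\wh f_s$.
\item[(II)] \emph{Fitting.} Take $t=t_{mj}$. Consider the functions $g\colon\mX\to\RR^{\Lambda_{mj}}$ with $s^Tg\in\mF$ and $|s^Tg|\le\sigma_{mj}$ for all $s$. Among them, let $\wh g_{mj}$ minimise $\max_s\|s^Tg-\wh f_s\|_\mu$ up to an error $\sigma_{mj}/\sqrt n$.
\item[(III)] \emph{Local polynomials.} For $\mX=[0,1]^d$, take $\wh g_{mj}(x):=\sum_{i=1}^nW_{n,i}(x)\psi_{mj}(Y_i)$.
\end{enumerate}
The weights in (III) are a piecewise version of the thresholded weights of \cite{SZ}. Let $h$ be dyadic and let $V$ be the vector of monomials of degree at most $\ell$. For $Q\in\mQ_h$ with lower corner $x_Q$, put $V_Q(x):=V((x-x_Q)/h)\1(x\in Q)$ and $D_Q:=(nh^d)^{-1}\sum_iV_Q(X_i)V_Q(X_i)^T$. For $x\in Q$,
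\[
W_{n,i}(x):=\frac{V_Q(x)^TD_Q^{-1}V_Q(X_i)}{nh^d}\quad\text{if}\quad\lambda_{\min}(D_Q)\ge\frac{\ul p}2\,\lambda_{\min}\Big(\int_{[0,1]^d}VV^T\Big),
\]
and $W_{n,i}(x):=0$ otherwise.

\subsection{Smoothness and tail assumptions}

The conditions on the tails and on the design are those of \cite{SZ}, with the moment bound normalised to one.

\begin{assumption}\label{ass}
There are constants $\delta>0$ and $0<\ul p\le1\le\ol p<\infty$ such that
\begin{enumerate}
\item[$(i)$] $\int\|y\|^{2+\delta}\,dP_x(y)\le1$ for all $x\in\mX$, and
\item[$(ii)$] $P_X$ has a $\mu$-density with values in $[\ul p,\ol p]$.
\end{enumerate}
\end{assumption}

\begin{definition}[Generative class]
The class $\mP_k(\mF)$ consists of the models that satisfy Assumption \ref{ass} and for which $f_\phi\colon x\mapsto P_x\phi$ belongs to $\mF$ for every $\phi\in\Lip$. Its minimax risk is
\[
\Gen_n(\mF,k):=\inf_{\wh P}\sup_{P\in\mP_k(\mF)}\E\,\mL(\wh P,P).
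\]
\end{definition}

Since $(i)$ implies $|f_\phi|\le1$, the boundedness of $\mF$ is no restriction. Our main examples are the Nikol'skii balls, which measure the increments in the H\"older condition in $L^q$.

\begin{definition}[Smoothness class]
Let $\mu$ be Lebesgue measure on $\mX=[0,1]^d$. Let $K>0$, $2\le q\le\infty$, and $\beta=\ell+\gamma$ with integer $\ell\ge0$ and $\gamma\in(0,1]$. The class $\mN_q^\beta(K)$ consists of the functions $f\colon\mX\to[-1,1]$ that have weak derivatives in $L^q$ up to order $\ell$ and satisfy
\[
|f|_{\beta,q}:=\max_{|\balpha|=\ell}\ \sup_{z\ne0}\ \|z\|^{-\gamma}\big\|\partial^\balpha f(\cdot+z)-\partial^\balpha f\big\|_{L^q(\mX\cap(\mX-z))}\le K .
\]
If $\beta>d/q$, we take the continuous version of $f$.
\end{definition}

For integer $\beta$ these are Sobolev balls. For $q=\infty$ they are H\"older balls, and $\mP_1(\mN_\infty^\beta(K))$ corresponds to \eqref{eq.SZ}. The regression rate does not depend on $q$:
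\begin{align}\label{eq.reg}
\Reg_n\big(\mN_q^\beta(K)\big)\asymp n^{-\beta/(2\beta+d)},\qquad2\le q\le\infty .
\end{align}
The lower bound is classical \cite{Stone}, and the upper bound is recalled after Lemma \ref{lem.poly}.

\section{Rates of convergence}

We first bound the generative risk in terms of the regression rate alone. We then find the minimax rates on the smoothness classes, which show that the general bound is sharp.

\subsection{Upper bounds}\label{sec.upper}

Let $\rho_k:=(k+2)/(4k+4)$. For $0<\rho<1/2$ define
\[
R_n(\rho,k):=\begin{dcases}
n^{-\rho}&\text{if }k=1,\ \rho>1/4,\\
n^{-1/4}\sqrt{\log n}&\text{if }k=1,\ \rho=1/4,\\
n^{-\frac{2\rho}{k+2-4\rho}}&\text{if }k=1,\ \rho<1/4,\text{ or if }k\ge2,\ \rho\le\rho_k,\\
n^{-\frac{4\rho-1}{1+(k-1)(4\rho-1)}}(\log n)^{\1(k=2)}&\text{if }k\ge2,\ \rho>\rho_k .
\end{dcases}
\]

\begin{theorem}\label{th.general}
Let $0<\rho<1/2$ and $A>0$. If $\Reg_n(\mF)\le An^{-\rho}$ for all $n\ge1$, then
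\[
\Gen_n(\mF,k)\le C\,R_n(\rho,k)\qquad\text{for all }n\ge2,
\]
where $C$ depends only on $A,\rho,k,\delta,\ul p$ and $\ol p$.
\end{theorem}

The threshold $1/4$ arises as follows. At resolution $2^{-j}$, a Lipschitz statistic has size $2^{-j}$, so its regression function can be estimated with error $(4^{-j}/n)^\rho$. The Wasserstein distance may choose a different statistic for every $x$, which costs at most a factor $2^{jk/2}$. The product decreases in $j$ exactly when $4\rho>k$. The last line in the definition of $R_n$ needs a further argument. When there are very many statistics at one resolution, a small class $\mF$ has no room for their regression functions to be nearly orthogonal. Rule (II) exploits this.

The proof uses the hypothesis only through the bound $\lesssim r^{-(1/\rho-2)}$ that it implies for the metric entropy of $\mF$ at scale $r$. For univariate responses, generation thus has rate $n^{-1/(2+\kappa)}$ on every class with entropy exponent $\kappa\in(0,2)$. One example is a ball in the variation space of shallow ReLU networks, for which $\kappa=2d/(d+3)<2$ in every dimension $d\ge2$ \cite{SX}.

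On the smoothness classes, a larger $q$ gives a better bound. Set
\[
\beta_*:=\max\Big\{\frac{2\beta}{k+2},\ \beta-\frac dq\Big\},
\]
so that $\beta_*=\beta$ if $q=\infty$ and $\beta_*<\beta$ otherwise. Define
\[
r_n:=\begin{dcases}
n^{-\beta/(2\beta+d)}&\text{if }k=1,\text{ and }\beta>d/2\text{ or }q=\infty,\\
n^{-1/4}\sqrt{\log n}&\text{if }k=1,\ \beta=d/2,\ q<\infty,\\
n^{-\beta_*/(4\beta_*+d-2\beta)}&\text{if }k=1,\ \beta<d/2,\ q<\infty,\\
(\log n/n)^{\beta_*/(2\beta_*+d)}&\text{if }k=2,\ q>2d/\beta,\\
n^{-\beta_*/(k\beta_*+d)}&\text{in all other cases.}
\end{dcases}
\]

\begin{theorem}\label{th.upper}
Let $\beta,K>0$, $2\le q\le\infty$ and $d,k\ge1$. Then $\Gen_n(\mN_q^\beta(K),k)\le Cr_n$ for all $n\ge2$.
\end{theorem}

Several earlier works treat the case $q=\infty$. For $k=1$, the rate is due to \cite{DMP} if $\beta\le1$ and to \cite{SZ} for all $\beta$. For bounded multivariate responses, \cite{BCJ} gives upper bounds when $\beta=1$. The recent paper \cite{PMK} finds the exact rates for $\beta\le1$, including the logarithm at $k=2$, and does so without any condition on the design. Rates up to logarithms for H\"older smooth conditional densities are derived in \cite{TY}. Under a H\"older condition adapted to the loss, \cite{KTG} shows that estimation in energy score has the rate of mean regression. To our knowledge, Theorem \ref{th.general} and the rates for $q<\infty$ have no counterpart in this literature.

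Estimating a conditional law by regressing basis functions of $Y$ on $X$ is the idea behind FlexCode \cite{IL}, which targets smooth conditional densities. Wavelet bounds for Wasserstein distances are used in \cite{NWB}, and regularisation that depends on the output frequency appears in operator learning \cite{JLBY}. We pass from regression rates to entropy as in \cite{YB}. The estimators $\wh f_s$ are median-of-means tournaments \cite{LM} with the selection rule of \cite{Birge}.

\subsection{Lower bounds}\label{sec.lower}

A reduction to a single regression problem cannot give a rate slower than \eqref{eq.reg}, so we perturb the conditional density in many directions at once. Let $X$ be uniform on $[0,1]^d$. Fix a smooth function $b$ with compact support in $(0,1)^d$, such that $0\le b\le1$ and $b=1$ on $[1/4,3/4]^d$. For $Q\in\mQ_h$ put $b_Q(x):=b((x-x_Q)/h)$. Let $\Gamma_j$ index the wavelets of level $j$ that have mean zero and support in $[0,1]^k$, so that $|\Gamma_j|\asymp2^{jk}$. Take an amplitude $a>0$, a finite set $\mJ$ of levels $j\ge j_0$, and dyadic numbers $h_j$, all of which may depend on $n$. For signs $w=(w_{Q\lambda})$, let $P^w$ be the model with conditional density
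\begin{align}\label{eq.family}
p_w(y|x):=1+\eps a\sum_{j\in\mJ}2^{j(1-k/2)}\sum_{Q\in\mQ_{h_j}}\sum_{\lambda\in\Gamma_j}w_{Q\lambda}\,b_Q(x)\,\omega_\lambda(y),\qquad y\in[0,1]^k .
\end{align}
Write $N_j:=|\{j'\in\mJ:h_{j'}=h_j\}|$, and consider the following conditions, uniformly in $j\in\mJ$ and $n$:
\[
\text{(C1)}\ \ a2^j\lesssim1,\qquad
\text{(C2)}\ \ a\big(2^{-jk/2}+\sqrt{N_j}\,h_j^{d/q}\big)\lesssim h_j^\beta,\qquad
\text{(C3)}\ \ na^22^{j(2-k)}h_j^d\lesssim1 .
\]

\begin{proposition}\label{prop.lower}
Assume \textup{(C1)}, \textup{(C2)}, and $h_j\le n^{-c_1}$ for a constant $c_1>0$. If $q=\infty$, assume also that all $h_j$ are equal. Then, for a small enough constant $\eps>0$ and all large $n$,
\begin{enumerate}
\item[$(i)$] $P^w\in\mP_k(\mN_q^\beta(K))$ for all but a fraction $1/n$ of the sign patterns $w$, and
\item[$(ii)$] if \textup{(C3)} holds as well, then $\Gen_n(\mN_q^\beta(K),k)\ge ca\sqrt{|\mJ|}-1/n$.
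\end{enumerate}
\end{proposition}

Part $(i)$ is where generation and regression separate. On each cube $Q$, some Lipschitz statistic aligns with the signs $(w_{Q\lambda})_\lambda$ and sees the full amplitude $a$. For random signs, however, no single statistic aligns on more than a few cubes. A few cubes decide a H\"older norm, but contribute little to an $L^q$ norm. In quantitative form, this is the classical bound on the $\ell_2\to\ell_q$ norm of a random sign matrix \cite{BGN}. The factor $\sqrt{|\mJ|}$ in $(ii)$ has the same origin as the logarithm in planar matching \cite{AKT}, and we borrow the Lipschitz truncation used for that problem in \cite{AST,BL}. A multiscale minimax lower bound for $k=2$ appears in \cite{PMK}.

Suitable choices of $a$, $\mJ$ and $h_j$ match every case of Theorem \ref{th.upper}.

\begin{theorem}\label{th.lower}
Under the assumptions of Theorem \ref{th.upper}, $\Gen_n(\mN_q^\beta(K),k)\ge cr_n$ for all large $n$.
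\end{theorem}

Thus, for $k=1$, the generative and the regression rate agree if and only if $\beta>d/2$ or $q=\infty$. Now take $q=2$ and $\rho=\beta/(2\beta+d)$. Then $\beta_*=2\beta/(k+2)$ exactly when $\rho\le\rho_k$, and substituting into $r_n$ answers the question of the introduction.

\begin{corollary}\label{cor}
Let $0<\rho<1/2$, $d,k\ge1$ and $\beta=\rho d/(1-2\rho)$. The class $\mF=\mN_2^\beta(K)$ satisfies
\[
\Reg_n(\mF)\asymp n^{-\rho}\qquad\text{and}\qquad\Gen_n(\mF,k)\asymp R_n(\rho,k),
\]
except that $\Gen_n(\mF,2)\asymp R_n(\rho,2)(\log n)^{-1/(4\rho)}$ when $k=2$ and $\rho>1/3$.
\end{corollary}

Among all function classes with a given regression rate, the $L^2$ smoothness ball is therefore the hardest for generation. This holds up to constants, and in the exceptional case up to the stated logarithm. The gap to the H\"older ball can be large. For $k\ge3$ and $\beta\le d/2$, accuracy $\eta$ requires a sample size of order
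\[
\eta^{-(k+d/\beta)}\quad\text{if }q=\infty,\qquad\qquad\eta^{-(k+d/\beta+kd/(2\beta))}\quad\text{if }q=2 .
\]
In the second case the exponent contains the product of the two dimensions.

Our last result concerns estimators of the form
\begin{align}\label{eq.weighted}
\wh F(t|x)=\sum_{i=1}^nv_i(x)\1(Y_i\le t)+G(t|x),
\end{align}
where the real-valued functions $v_i$ and $G$ may depend on $X_1,\dots,X_n$ but not on the responses. Kernel and nearest-neighbour estimators have this form, and so does the estimator of \cite{SZ}, for any degree and any deterministic bandwidth.

\begin{theorem}\label{th.weighted}
Let $k=1$. For all large $n$, every estimator of the form \eqref{eq.weighted} satisfies
\[
\sup_{P\in\mP_1(\mN_q^\beta(K))}\E\int_\RR\big|\wh F(t|X)-F(t|X)\big|\,dt\ge c\,n^{-\beta_*/(2\beta_*+d)} .
\]
\end{theorem}

For every $q<\infty$, $\beta$ and $d$, this is slower than $r_n$ by a power of $n$. In particular, the regression rate is attainable when $\beta>d/2$, but not by a weighted empirical cdf. This differs from the classical failure of linear smoothers on inhomogeneous classes \cite{DJ}, since linear smoothers attain \eqref{eq.reg} for $q\ge2$. The obstacle here is that \eqref{eq.weighted} uses the same weights at all resolutions of the response.

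\section{Conclusion}\label{sec.conclusion}

For a univariate response, the equality of rates found in \cite{SZ} reflects a general principle when regression converges polynomially faster than $n^{-1/4}$. At $n^{-1/4}$ and below, it depends on the function class, and we have found the largest possible gap. For multivariate responses we have found the worst-case exponent in all cases. We have not determined the worst-case power of the logarithm when $k=2$ and $\rho>1/3$; it lies between $1-1/(4\rho)$ and $1$. Rules (I) and (II) require knowledge of $\mF$ and search over exponentially large sets, so adaptive and computationally efficient versions are a natural next step.

\appendix
\section{Proofs}

\textbf{Additional notation.} Put $\kappa:=1/\rho-2>0$. For $J>j_0$, let $\Pi_J$ be the projection onto the basis functions of level less than $J$. We use three standard properties of wavelets \cite[Chapters 2 and 3]{Meyer}. Let $u$ be compactly supported and $M$-Lipschitz, and let $j$ denote the level of $\lambda$.
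\begin{enumerate}
\item[(W1)] If $\omega_\lambda$ has mean zero, then $|\langle u,\omega_\lambda\rangle|\lesssim M2^{-j(1+k/2)}$.
\item[(W2)] Summing over the wavelets of mean zero, $\sum_\lambda4^j\langle u,\omega_\lambda\rangle^2\lesssim\|\nabla u\|_{L^2}^2$.
\item[(W3)] $\Pi_Ju$ is $CM$-Lipschitz, and $\|u-\Pi_Ju\|_{L^\infty}\lesssim M2^{-J}$.
\end{enumerate}
We also use that each point lies in a bounded number of supports at each level.

\subsection{Proofs of the upper bounds}

For $J\ge j_0$, let $S_J\phi:=\sum_{m\ge0}\sum_{j_0\le j<J}c_{mj}(\phi)^T\psi_{mj}$. In particular $S_{j_0}\phi=0$.

\begin{lemma}\label{lem.wavelet}
If $c_0$ is small enough, the following holds for all $\phi\in\Lip$ and all probability measures $\nu$ with $\int\|y\|^{2+\delta}d\nu\le1$.
\begin{enumerate}
\item[$(i)$] $s^T\psi_{mj}\in\Lip$ for every sign vector $s$, and $\int\|\psi_{mj}\|_1^2\,d\nu\le\sigma_{mj}^2$.
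\item[$(ii)$] $\|c_{mj}(\phi)\|\le C$, and $\sum_j2^{-jk}\|c_{mj}(\phi)\|_2^2\le C$ for each $m$.
\item[$(iii)$] $C^{-1}S_J\phi\in\Lip$, and $\int|\phi-S_J\phi|\,d\nu\le C2^{-J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By bounded overlap, $s^T\psi_{mj}$ is $Cc_0$-Lipschitz and $\|\psi_{mj}(y)\|_1\le Cc_02^{m-j}$. For $m\ge1$, the vector $\psi_{mj}(y)$ vanishes unless $\|y\|\ge2^{m-2}$. By Markov's inequality, this set has $\nu$-measure at most $C2^{-m(2+\delta)}$. This proves $(i)$.

The functions $\phi_m$ are uniformly bounded, uniformly Lipschitz and supported in $[-2,2]^k$. So their boundedly many scaling coefficients are bounded, and $(ii)$ follows from (W1) and (W2).

Part $(iii)$ is trivial for $J=j_0$. For $J>j_0$, the $m$-th term of $S_J\phi(y)$ is $2^m[\Pi_J\phi_m(2^{-m}y)-\Pi_J\phi_m(0)]$. By (W3) and $\phi_m(0)=0$, it is $C$-Lipschitz and differs from $\chi_m\phi$ by at most $C2^{m-J}$. For $m\ge1$, both functions are supported in $\{2^{m-2}\le\|y\|\le2^{m+2}\}$. These sets have bounded overlap, so $S_J\phi$ is $C$-Lipschitz. Finally, $\int|\phi-S_J\phi|\,d\nu\lesssim\sum_m2^{m-J}2^{-m(2+\delta)}\lesssim2^{-J}$.
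\end{proof}

\begin{lemma}\label{lem.entropy}
Under the assumption of Theorem \ref{th.general}, for every $r>0$ the class $\mF$ is covered by at most $\exp(Cr^{-\kappa})$ balls of radius $r$ in $L^2(\mu)$.
\end{lemma}

\begin{proof}
As $\mF$ has diameter at most $2$, we may assume $r\le2$. Let $f_1,\dots,f_N\in\mF$ have pairwise distances larger than $r$ and lie within distance $2r$ of some $f\in\mF$. With $n_0:=\lceil(8A/r)^{1/\rho}\rceil$ observations, some regression estimator has risk at most $r/4$. By Markov's inequality, rounding it to the nearest $f_i$ identifies the true index with probability at least $1/2$. The Kullback--Leibler divergence between the sample laws under $f_i$ and under $f$ is at most $2n_0r^2$. Fano's inequality gives
\[
\tfrac12\log N\le2n_0r^2+\log2\lesssim r^{-\kappa}.
\]
So each ball of radius $2r$ in $\mF$ is covered by $\exp(Cr^{-\kappa})$ balls of radius $r$ with centres in $\mF$. Apply this to $r,2r,4r,\dots$ and sum the geometric series.
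\end{proof}

The next lemma transfers the assumed rate from standard Gaussian noise to small noise with only two moments.

\begin{lemma}\label{lem.regression}
Work under the assumption of Theorem \ref{th.general} and Assumption \ref{ass} $(ii)$. Let $0<\sigma\le1$, $t\ge1$ and $\mF_\sigma:=\{f\in\mF:|f|\le\sigma\}$. There is an estimator $\wh f$, based on $n$ independent copies of $(X,Z)$ and taking finitely many values in $\mF_\sigma\cup\{0\}$, with the following property. If $\E[Z|X]=f(X)$ for some $f\in\mF_\sigma$ and $\E[Z^2|X]\le\sigma^2$, then
\[
\PP\big\{\|\wh f-f\|_\mu>Cz\eta\big\}\le z^{-3t}\quad\text{for all }z\ge1,\qquad\text{where }\ \eta:=\Big(\frac{\sigma^2}n\Big)^\rho+\sigma\sqrt{\frac tn}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem.entropy}, $\mF_\sigma$ has an $\eta$-net $\mG\subseteq\mF_\sigma$ with $\log|\mG|\le C_1\eta^{-\kappa}$. Let $B$ be the smallest odd integer with $B\ge C_1\eta^{-\kappa}+3t$. Since $\eta^{2+\kappa}\ge\sigma^2/n$, we have
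\begin{align}\label{eq.B}
\sigma^2B/n\lesssim\eta^2 .
\end{align}
If $B>n$, then $\sigma\lesssim\eta$ and we take $\wh f=0$. Otherwise, form $B$ disjoint groups of $\lfloor n/B\rfloor$ observations. Say that $g$ \emph{beats} $g'$ if, in more than half of the groups, the residual sum of squares of $g$ is at most that of $g'$. Of any two functions, at least one beats the other. Let $\wh f$ minimise
\[
\Delta(g):=\max\big\{\|g'-g\|_\mu:g'\in\mG\text{ beats }g\big\}
\]
over $\mG$. Choose $g_0\in\mG$ with $\|g_0-f\|_\mu\le\eta$. Then $\|\wh f-g_0\|_\mu\le\max\{\Delta(\wh f),\Delta(g_0)\}=\Delta(g_0)$.

Let $g\in\mG$ satisfy $r:=\|g-g_0\|_\mu\ge z\eta$, where $z$ exceeds a large constant. The variable
\[
U:=(Z-g(X))^2-(Z-g_0(X))^2=(g_0-g)(X)\,\big(2Z-g(X)-g_0(X)\big)
\]
satisfies $\E U\ge\ul p(r-\eta)^2-\ol p\eta^2\ge\ul pr^2/2$ and $\E U^2\le16\sigma^2\ol pr^2$. By Chebyshev's inequality and \eqref{eq.B}, the sum of the copies of $U$ in a given group is non-positive with probability at most $C_2/z^2$. The groups are independent, so $g$ beats $g_0$ with probability at most $2^B(C_2/z^2)^{B/2}$. Since $|\mG|\le e^B$,
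\[
\PP\{\Delta(g_0)\ge z\eta\}\le\big(2e\sqrt{C_2}/z\big)^B .
\]
Rescaling $z$ and using $B\ge3t$ gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th.general}}]
Under rules (I) and (II), the entries of $\wh g_{mj}$ are bounded by $\sigma_{mj}$. Under rule (III), $\wh g_{mj}=0$ for all large $m$. So the series defining $\wh f_\phi(x)$ converges uniformly in $\phi$. It is continuous in $\phi$ for locally uniform convergence, as is $\nu\phi$. The supremum in \eqref{eq.estimator} can therefore be restricted to a countable set, and $\wh P$ is measurable.

By construction, $W_1(\wh P_x,P_x)\le2\sup_\phi|\wh f_\phi(x)-f_\phi(x)|+1/n$. With Lemma \ref{lem.wavelet} $(iii)$, this gives
\begin{align}\label{eq.basic}
\E\,\mL(\wh P,P)\lesssim\frac1n+2^{-J}+T(j_0,J),
\end{align}
where, for $X$ independent of the sample,
\[
T(L,J):=\E\sup_{\phi\in\Lip}\Big|\sum_{m\ge0}\sum_{L\le j<J}c_{mj}(\phi)^T(\wh g_{mj}-g_{mj})(X)\Big| .
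\]
By Lemma \ref{lem.wavelet} $(i)$, Lemma \ref{lem.regression} applies to $Z=s^T\psi_{mj}(Y)$, with regression function $s^Tg_{mj}$ and $\sigma=\sigma_{mj}$.

\medskip\noindent\textbf{\ul{Bound for rule (I).}}
The coordinates of $s$ are orthonormal under the uniform law on sign vectors. By Bessel's inequality,
\[
\|\wh g_{mj}(x)-g_{mj}(x)\|_2^2\le2^{-t_{mj}}\sum_s\big(\wh f_s(x)-s^Tg_{mj}(x)\big)^2 .
\]
For $t=1$ we have $\eta\le2(\sigma^2/n)^\rho$ in Lemma \ref{lem.regression}, and hence $\E\|(\wh g_{mj}-g_{mj})(X)\|_2^2\lesssim(\sigma_{mj}^2/n)^{2\rho}$. Lemma \ref{lem.wavelet} $(ii)$ and the Cauchy--Schwarz and Jensen inequalities give
\begin{align}\label{eq.ruleI}
T(j_0,J)\lesssim\sum_{m\ge0}\Big(\sum_{j_0\le j<J}2^{jk}\Big(\frac{\sigma_{mj}^2}n\Big)^{2\rho}\Big)^{1/2}\lesssim n^{-\rho}\Big(\sum_{j_0\le j<J}2^{j(k-4\rho)}\Big)^{1/2}.
\end{align}
Take $2^J\asymp n$ if $4\rho\ge k$, and $2^J\asymp n^{2\rho/(k+2-4\rho)}$ if $4\rho<k$. Then \eqref{eq.basic} yields the first three cases of $R_n(\rho,k)$.

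\medskip\noindent\textbf{\ul{Bound for rule (II).}}
Let $k\ge2$ and $\rho>\rho_k>1/4$. Then $\kappa<2$, and $\theta:=1-\kappa/2=2-1/(2\rho)$ lies in $(0,1)$. Fix $m$ and $j$. Write $t=t_{mj}$ and $\sigma=\sigma_{mj}$, and let $\eta=\eta_1+\eta_2$ with $\eta_1=(\sigma^2/n)^\rho$ and $\eta_2=\sigma\sqrt{t/n}$. Put
\[
u=(u_\lambda):=\wh g_{mj}-g_{mj},\qquad R:=\max_s\|s^Tu\|_\mu .
\]
The true $g_{mj}$ is a candidate in (II), so $R\le2\max_s\|\wh f_s-s^Tg_{mj}\|_\mu+\eta$. For $z\ge2$, the maximum exceeds $Cz\eta$ with probability at most $2^tz^{-3t}\le2z^{-3}$. Hence $\E R\lesssim\eta$.

We bound $\sum_\lambda\|u_\lambda\|_\mu$ in two ways. First, the average of $\|s^Tu\|_\mu^2$ over $s$ is $\sum_\lambda\|u_\lambda\|_\mu^2$, so that $\sum_\lambda\|u_\lambda\|_\mu\le\sqrt t\,R$. Second, fix the sample and let $\mathbb G$ be an isonormal Gaussian process on $L^2(\mu)$. The functions $s^Tu$ lie in $\mF-\mF$ and have norm at most $R$. Dudley's entropy bound \cite[Theorem 8.1.3]{Ver} and Lemma \ref{lem.entropy} give
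\[
\sqrt{2/\pi}\sum_\lambda\|u_\lambda\|_\mu=\E_{\mathbb G}\sum_\lambda|\mathbb G(u_\lambda)|=\E_{\mathbb G}\max_s\mathbb G(s^Tu)\lesssim\int_0^{2R}r^{-\kappa/2}\,dr\lesssim R^\theta .
\]
By Jensen's inequality, $\E\sum_\lambda\|u_\lambda\|_\mu\lesssim\min\{\sqrt t\,\eta,\eta^\theta\}$.

This minimum is at most $2\eta_2^\theta$. That is clear if $\eta_1\le\eta_2$. If $\eta_1>\eta_2$, we bound the minimum by a weighted geometric mean and use $\eta_1^{2-\theta}=\sigma/\sqrt n$:
\[
\min\{\sqrt t\,\eta,\eta^\theta\}\le2(\sqrt t\,\eta_1)^\theta(\eta_1^\theta)^{1-\theta}=2\big(\sqrt t\,\eta_1^{2-\theta}\big)^\theta=2\eta_2^\theta .
\]
Since the entries of $c_{mj}(\phi)$ are bounded, we obtain
\[
T(j_0,J)\lesssim\sum_{m\ge0}\sum_{j_0\le j<J}\Big(\frac{\sigma_{mj}^2t_{mj}}n\Big)^{\theta/2}\lesssim\sum_{j_0\le j<J}\Big(\frac{2^{j(k-2)}}n\Big)^{\theta/2}.
\]
Take $2^J\asymp n^{\theta/(2+(k-2)\theta)}$. The right-hand side is then of order $2^{-J}$ if $k\ge3$, and of order at most $2^{-J}\log n$ if $k=2$. As
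\[
\frac\theta{2+(k-2)\theta}=\frac{4\rho-1}{1+(k-1)(4\rho-1)},
\]
the last case of $R_n(\rho,k)$ follows from \eqref{eq.basic}.
\end{proof}

For Theorem \ref{th.upper} we need a standard approximation property.

\begin{lemma}\label{lem.poly}
Let $f\in\mN_q^\beta(K)$ and let $h$ be dyadic. There is a function $\pi_h$, polynomial of degree at most $\ell$ on each $Q\in\mQ_h$, with $\|f-\pi_h\|_{L^q}\lesssim h^\beta$. If $\beta>d/q$, then also $\sup_x|f(x)-\pi_h(x)|\lesssim h^{\beta-d/q}$.
\end{lemma}

\begin{proof}
Choose $\pi_h$ so that $\int_Q\partial^\balpha(f-\pi_h)=0$ for all $Q$ and all $|\balpha|\le\ell$. Write $g_Q$ for the average of $g$ over $Q$. Repeated use of Poincar\'e's inequality bounds $\|f-\pi_h\|_{L^q(Q)}$ by $Ch^\ell$ times the largest of the norms $\|g-g_Q\|_{L^q(Q)}$, where $g=\partial^\balpha f$ and $|\balpha|=\ell$. By Jensen's inequality,
\[
\sum_Q\|g-g_Q\|_{L^q(Q)}^q\le h^{-d}\int_{\|z\|\le h}\|g(\cdot+z)-g\|_{L^q(\mX\cap(\mX-z))}^q\,dz\lesssim h^{\gamma q},
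\]
with the usual change for $q=\infty$. This gives the first claim. Equivalence of norms on polynomials yields $\|\pi_h-\pi_{h/2}\|_{L^\infty}\lesssim h^{-d/q}\|\pi_h-\pi_{h/2}\|_{L^q}\lesssim h^{\beta-d/q}$. Summing over $h,h/2,h/4,\dots$ gives the second.
\end{proof}

In the regression model, the orthogonal series estimator on these piecewise polynomials has squared bias $\lesssim h^{2\beta}$ and variance $\lesssim(nh^d)^{-1}$. This proves the upper bound in \eqref{eq.reg}.

\begin{proof}[\textbf{Proof of Theorem \ref{th.upper}}]
The point mass at $0$ has loss at most $1$, so we may assume that $n$ is large. By \eqref{eq.reg}, the bound \eqref{eq.ruleI} holds with $\rho=\beta/(2\beta+d)$. Rule (I) alone then gives the rate $r_n$ in three situations: if $k=1$ and $\beta>d/2$; if $k=1$, $\beta=d/2$ and $q<\infty$; and if $4\rho<k$ and $\beta_*=2\beta/(k+2)$.

In all remaining cases, $\beta_*=\beta-d/q>2\beta/(k+2)$. We use rule (I) for $j_0\le j<L$ and rule (III) for $L\le j<J$.

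The smallest eigenvalue of $\E D_Q$ is at least twice the threshold in the definition of the weights, and each entry of $D_Q$ has variance at most $\ol p/(nh^d)$. By Weyl's and Chebyshev's inequalities, the threshold is missed with probability at most $C/(nh^d)$. When it is met, the weights reproduce polynomials of degree at most $\ell$ on $Q$. In either case, $|W_{n,i}(x)|\le C\1(X_i\in Q)/(nh^d)$ for $x\in Q$. Hence
\[
\E\sum_i|W_{n,i}(x)|\lesssim1,\qquad\E\sum_iW_{n,i}(x)^2\lesssim\frac1{nh^d}.
\]
Put $\bar\phi:=S_J\phi-S_L\phi$ and $\xi_{mj}(x):=\sum_iW_{n,i}(x)(\psi_{mj}(Y_i)-g_{mj}(X_i))$. Then $T(L,J)\le(a)+(b)$, where
\[
(a):=\E\sup_\phi\Big|\sum_iW_{n,i}(X)f_{\bar\phi}(X_i)-f_{\bar\phi}(X)\Big|,\qquad
(b):=\E\sup_\phi\Big|\sum_{m\ge0}\sum_{L\le j<J}c_{mj}(\phi)^T\xi_{mj}(X)\Big| .
\]
By Lemma \ref{lem.wavelet} $(iii)$, $C^{-1}f_{\bar\phi}\in\mN_q^\beta(K)$ for every $\phi\in\Lip$. When the threshold is met, Lemma \ref{lem.poly} bounds the supremum in $(a)$ by $Ch^{\beta_*}(1+\sum_i|W_{n,i}(X)|)$. Otherwise it is at most $C$. So $(a)\lesssim h^{\beta_*}+(nh^d)^{-1}$.

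Given the covariates, the summands of $\xi_{mj}$ are independent and centred. Lemma \ref{lem.wavelet} $(i)$ gives $\E\|\xi_{mj}(X)\|_2^2\lesssim\sigma_{mj}^2/(nh^d)$, and we bound $(b)$ as in \eqref{eq.ruleI}. Altogether,
\begin{align}\label{eq.master}
\E\,\mL(\wh P,P)\lesssim2^{-J}+h^{\beta_*}+\frac1{nh^d}+n^{-\rho}\Big(\sum_{j_0\le j<L}2^{j(k-4\rho)}\Big)^{1/2}+\Big(\frac1{nh^d}\sum_{L\le j<J}2^{j(k-2)}\Big)^{1/2}.
\end{align}
Choose $h$ and $J$ so that $h^{\beta_*}\asymp2^{-J}\asymp r_n$.

If $k\ge2$ or $q=\infty$, take $L=j_0$, so that the first sum is empty. Then $nh^d$ is of order $r_n^{-2}$ for $k=1$, of order $r_n^{-2}\log n$ for $k=2$, and of order $r_n^{-k}$ for $k\ge3$. In each case \eqref{eq.master} is of order $r_n$.

The case left is $k=1$, $\beta<d/2$ and $3d/\beta<q<\infty$. Here $n\asymp h^{-(2\beta+d-4d/q)}$. Take $2^L\asymp h^{-2d/q}$. Since $2d/q<\beta_*$, we have $L<J$ for large $n$. The last two terms of \eqref{eq.master} are of order
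\[
2^{L/2}(4^Ln)^{-\rho}\asymp h^{\beta-d/q}\qquad\text{and}\qquad(2^Lnh^d)^{-1/2}\asymp h^{\beta-d/q},
\]
and $(nh^d)^{-1}\asymp2^Lr_n^2\lesssim r_n$. This completes the proof.
\end{proof}

\subsection{Proofs for the lower bounds}

We use two facts about independent uniform signs. The first is Chevet's inequality \cite[Theorem 8.7.1]{Ver}. For a matrix $w$ of such signs, bounded sets of vectors $\mathcal U$ and $\mathcal V$, and standard normal vectors $\xi$ and $\xi'$,
\begin{align}\label{eq.chevet}
\E\sup_{u\in\mathcal U,\,v\in\mathcal V}v^Twu\lesssim\sup_{v\in\mathcal V}\|v\|_2\ \E\sup_{u\in\mathcal U}\xi^Tu+\sup_{u\in\mathcal U}\|u\|_2\ \E\sup_{v\in\mathcal V}v^T\xi' .
\end{align}
The second is Talagrand's inequality \cite[Theorem 5.2.16]{Ver}. A convex function of the signs that is $M$-Lipschitz for the Euclidean norm exceeds its mean by $zM$ with probability at most $2e^{-cz^2}$. We also need the following known truncation.

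\begin{lemma}\label{lem.truncation}
Let $\Phi\colon\RR^k\to\RR$ be continuously differentiable with compact support, and let $M>0$. There is a $CM$-Lipschitz function $\Psi$ such that $\Phi-\Psi$ has compact support and $\|\nabla(\Phi-\Psi)\|_{L^2}\le CM^{-1}\|\nabla\Phi\|_{L^4}^2$.
\end{lemma}

\begin{proof}
Let $H$ be the Hardy--Littlewood maximal function of $\|\nabla\Phi\|_2$. Then $|\Phi(y)-\Phi(y')|\le C\|y-y'\|(H(y)+H(y'))$, see \cite{Haj}. So $\Phi$ is $CM$-Lipschitz on $\{H\le M\}$, a set with bounded complement. Let $\Psi$ extend this restriction with the same Lipschitz constant. Almost everywhere, $\nabla(\Phi-\Psi)$ vanishes on $\{H\le M\}$ and has norm at most $CH$ elsewhere. The maximal inequality in $L^4$ gives
\[
\|\nabla(\Phi-\Psi)\|_{L^2}^2\lesssim\int_{\{H>M\}}H^2\le M^{-2}\|H\|_{L^4}^4\lesssim M^{-2}\|\nabla\Phi\|_{L^4}^4.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop.lower}}]
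By (C1), $|p_w-1|\le C\eps a\sum_{j\in\mJ}2^j\le1/2$ for small $\eps$. The wavelets in \eqref{eq.family} have mean zero, so $p_w(\cdot|x)$ is a probability density on $[0,1]^k$, and Assumption \ref{ass} holds. From now on, $w$ is uniformly distributed.

\medskip\noindent\textbf{\ul{Proof of $(i)$.}}
For each value $h$ among the $h_j$, let $A_h$ be the matrix with entries $2^{-jk/2}w_{Q\lambda}$. Its rows are indexed by $Q\in\mQ_h$, and its columns by the $\lambda\in\Gamma_j$ with $h_j=h$. Let $N$ be the number of these levels, and let $M$ be the largest value of $2^{-jk/2}$ among them. We claim that, with probability at least $1-1/n$,
\begin{align}\label{eq.opnorm}
a\,h^{d/q}\|A_h\|_{\ell_2\to\ell_q}\lesssim a\big(\sqrt N\,h^{d/q}+M\big)\lesssim h^\beta\qquad\text{for all these }h .
\end{align}
The second inequality is (C2). If $q=\infty$, the first holds for every $w$, because the rows of $A_h$ have Euclidean norm at most $C\sqrt N$.

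If $q<\infty$, apply \eqref{eq.chevet} with $\mathcal U$ the ellipsoid with semi-axes $2^{-jk/2}$ and $\mathcal V$ the unit ball of the dual of $\ell_q$. Since $q\ge2$, the set $\mathcal V$ lies in the Euclidean unit ball. Moreover, $\E\sup_{\mathcal U}\xi^Tu\lesssim\sqrt N$ and $\E\|\xi'\|_q\lesssim h^{-d/q}$. This gives $\E\|A_h\|_{\ell_2\to\ell_q}\lesssim\sqrt N+Mh^{-d/q}$. The operator norm is convex in $w$. It is also $M$-Lipschitz, being dominated by the Frobenius norm. So it exceeds its mean by $Mh^{-d/q}$ with probability at most $2\exp(-ch^{-2d/q})$. A union bound over the dyadic $h\le n^{-c_1}$ proves the claim.

Suppose that \eqref{eq.opnorm} holds, and let $\phi\in\Lip$. Put $u_\lambda:=2^j\langle\phi,\omega_\lambda\rangle$ for $\lambda\in\Gamma_j$, and let $u^{(h)}$ collect the entries with $h_j=h$. Property (W2), applied to $\chi_0\phi$, gives $\sum_h\|u^{(h)}\|_2^2\lesssim1$. Under $P^w$,
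\[
f_\phi=\int_{[0,1]^k}\phi+\eps\sum_hF_h,\qquad F_h:=a\sum_{Q\in\mQ_h}\big(A_hu^{(h)}\big)_Q\,b_Q .
\]
The functions $b_Q$, $Q\in\mQ_h$, have disjoint supports. So \eqref{eq.opnorm} yields
\begin{align}\label{eq.derivatives}
\|\partial^\balpha F_h\|_{L^q(\RR^d)}\lesssim h^{\beta-|\balpha|}\|u^{(h)}\|_2,\qquad|\balpha|\le\ell+2 .
\end{align}
If $q=\infty$, there is only one $h$. The cases $|\balpha|=\ell$ and $|\balpha|=\ell+1$ of \eqref{eq.derivatives} then give $|F_h|_{\beta,\infty}\lesssim1$.

If $q<\infty$, let $\Omega(\tau)$ be the $L^q$ modulus of smoothness of order $\ell+2$ of $F:=\sum_hF_h$. By \eqref{eq.derivatives}, $\|F\|_{L^q}\lesssim1$ and
\[
\tau^{-\beta}\Omega(\tau)\lesssim\sum_h\min\big\{(h/\tau)^\beta,(\tau/h)^{\ell+2-\beta}\big\}\|u^{(h)}\|_2 .
\]
By Young's convolution inequality, the squares of the left-hand side have a bounded sum over dyadic $\tau$. Thus $F$ has bounded norm in the Besov space $B^\beta_{q,2}(\RR^d)$. This space embeds into $B^\beta_{q,\infty}(\RR^d)$ and, for integer $\beta$ and $2\le q<\infty$, into the Sobolev space $W^\beta_q(\RR^d)$ \cite[Sections 2.3.2, 2.5.6 and 2.5.12]{Triebel}. The first norm dominates $|\cdot|_{\beta,q}$ for non-integer $\beta$, and the second for integer $\beta$.

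In all cases $|f_\phi|_{\beta,q}\le C\eps$, which is at most $K$ for small $\eps$. Since also $|f_\phi|\le1$, this proves $(i)$.

\medskip\noindent\textbf{\ul{Proof of $(ii)$.}}
Given an estimator $\wh P$, let $\wh w$ minimise $\mL(\wh P,P^{w'})$ over all sign patterns $w'$. Then $\mL(P^{\wh w},P^w)\le\min\{1,2\mL(\wh P,P^w)\}$. By $(i)$, it suffices to show that
\begin{align}\label{eq.bayes}
\E\,\mL(P^{\wh w},P^w)\gtrsim\eps a\sqrt{|\mJ|},
\end{align}
where the expectation is over $w$ and a sample from $P^w$.

Consider two sign patterns that differ in one entry at level $j$. As $p_w\ge1/2$, the Kullback--Leibler divergence between their sample laws is at most $8n\eps^2a^22^{j(2-k)}h_j^d$. By (C3) and Pinsker's inequality, their total variation distance is at most $1/2$ for small $\eps$. Therefore $\PP\{\wh w_{Q\lambda}\ne w_{Q\lambda}\}\ge1/4$ for every $(Q,\lambda)$.

Let $Q_j(x)$ be the cube of $\mQ_{h_j}$ that contains $x$, and put
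\[
\zeta_x:=p_w(\cdot|x)-p_{\wh w}(\cdot|x),\qquad\Phi_x:=\frac1{\sqrt{|\mJ|}}\sum_{j\in\mJ}2^{-j(1+k/2)}\sum_{\lambda\in\Gamma_j}w_{Q_j(x)\lambda}\,\omega_\lambda .
\]
By orthonormality,
\[
\langle\Phi_x,\zeta_x\rangle=\frac{2\eps a}{\sqrt{|\mJ|}}\sum_{j\in\mJ}2^{-jk}\,b_{Q_j(x)}(x)\sum_{\lambda\in\Gamma_j}\1\big(\wh w_{Q_j(x)\lambda}\ne w_{Q_j(x)\lambda}\big),
\]
and hence $\E\int\langle\Phi_x,\zeta_x\rangle\,dx\ge c\eps a\sqrt{|\mJ|}$.

The function $\Phi_x$ need not have a bounded Lipschitz constant. However, each partial derivative of $\Phi_x$ at a point $y$ is a sum of independent signs whose squared coefficients have a bounded sum. It vanishes for $y\notin[0,1]^k$. Khintchine's inequality gives $\E\|\nabla\Phi_x\|_{L^4}^4\lesssim1$. Moreover, by the Cauchy--Schwarz inequality and (W2), every compactly supported Lipschitz function $u$ satisfies
\[
|\langle u,\zeta_x\rangle|\le2\eps a\sum_{j\in\mJ}\sum_{\lambda\in\Gamma_j}2^{-jk/2}\,2^j|\langle u,\omega_\lambda\rangle|\lesssim\eps a\sqrt{|\mJ|}\,\|\nabla u\|_{L^2}.
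\]
Splitting $\Phi_x=\Psi+(\Phi_x-\Psi)$ as in Lemma \ref{lem.truncation}, we obtain for every $M>0$
\[
\langle\Phi_x,\zeta_x\rangle\le CM\,W_1(P_x^{\wh w},P_x^w)+\frac CM\,\eps a\sqrt{|\mJ|}\,\|\nabla\Phi_x\|_{L^4}^2 .
\]
Integrating over $x$ and taking expectations gives
\[
c\eps a\sqrt{|\mJ|}\le CM\,\E\,\mL(P^{\wh w},P^w)+\frac CM\,\eps a\sqrt{|\mJ|}.
\]
A large enough constant $M$ proves \eqref{eq.bayes}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th.lower}}]
We apply Proposition \ref{prop.lower} with parameters such that $a\sqrt{|\mJ|}\asymp r_n$. Except in Case 2, all $h_j$ equal one dyadic number $h$.

\smallskip\noindent\ul{Case 1: $k=1$, and $\beta>d/2$ or $q=\infty$.}
Take $\mJ=\{j_0\}$, $h\asymp n^{-1/(2\beta+d)}$ and $a=h^\beta$. Conditions (C1)--(C3) are immediate.

\smallskip\noindent\ul{Case 2: $k=1$, $\beta=d/2$, $q<\infty$.}
Take
\[
a=n^{-1/4},\qquad\mJ=\{j\ge j_0:2^j\le n^{1/(2q)}\},\qquad h_j^d\asymp2^{-j}n^{-1/2}.
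\]
Then $|\mJ|\asymp\log n$ and $N_j\lesssim1$. Condition (C1) holds because $q\ge2$, and (C3) holds by the choice of $h_j$. For (C2), note that $h_j^{d/q}\lesssim n^{-1/(2q)}\le2^{-j/2}$ and $a2^{-j/2}\asymp h_j^{d/2}$.

\smallskip\noindent\ul{Case 3: $k=1$, $\beta<d/2$, $3d/\beta<q<\infty$.}
Here $\beta_*=\beta-d/q$. Take $h\asymp n^{-1/(2\beta+d-4d/q)}$, $a=h^{\beta_*}$, and a single level with $2^j\asymp h^{-2d/q}$. The left-hand sides of (C1), (C2) and (C3) are of order $h^{\beta-3d/q}$, $h^\beta$ and $1$.

\smallskip\noindent\ul{Case 4: $k=2$, $q>2d/\beta$.}
Here $\beta_*=\beta-d/q>d/q$. Take
\[
h\asymp\Big(\frac{\log n}n\Big)^{1/(2\beta_*+d)},\qquad a=\frac{h^{\beta_*}}{\sqrt{\log n}},\qquad\mJ=\{j\ge j_0:h^{-d/q}\le2^j\le h^{-\beta_*}\}.
\]
Then $N_j=|\mJ|\asymp\log n$. The upper bound on $2^j$ gives (C1), and the lower bound gives (C2). Condition (C3) holds because $na^2h^d\asymp1$.

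\smallskip\noindent\ul{Case 5: all other parameters.}
Take $h\asymp n^{-1/(k\beta_*+d)}$, $a=h^{\beta_*}$, and a single level with $2^{-j}\asymp a$. Then (C1) and (C3) hold. The left-hand side of (C2) is of order $h^{\beta_*(k+2)/2}+h^{\beta_*+d/q}$, which is at most $2h^\beta$ by the definition of $\beta_*$. For $k\ge2$ we have $a\asymp r_n$ directly. For $k=1$, this case has $\beta_*=2\beta/3$, so that $\beta_*+d=4\beta_*+d-2\beta$ and again $a\asymp r_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th.weighted}}]
Let $\mathcal R$ be the supremum in the theorem, let $X$ be uniform, and write $v=(v_1,\dots,v_n)$.

First let $Y$ be uniform on $[0,1]$ and independent of $X$. This model belongs to the class. Fix $t\in[1/4,3/4]$ and condition on $X,X_1,\dots,X_n$. Then $\wh F(t|X)-t$ is a constant plus the centred sum $\sum_iv_i(X)(\1(Y_i\le t)-t)$. Its absolute mean is at least half that of the centred sum. By the Marcinkiewicz--Zygmund inequality, the latter is at least $c\|v(X)\|_2$. Hence
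\begin{align}\label{eq.variance}
\E\|v(X)\|_2\lesssim\mathcal R .
\end{align}

Next consider \eqref{eq.family} with a single level, $h\asymp n^{-1/(2\beta_*+d)}$ and $a=h^{\beta_*}\asymp2^{-j}$. As in Case 5, (C1) and (C2) hold. Call $w$ admissible if $P^w$ belongs to the class. By Proposition \ref{prop.lower} $(i)$, at least three quarters of the sign patterns are admissible. On $[0,1]$, the conditional cdf is
\[
F_w(t|x)=t+\eps a\sum_{Q,\lambda}w_{Q\lambda}b_Q(x)I_\lambda(t),\qquad I_\lambda(t):=2^{j/2}\int_0^t\omega_\lambda .
\]
The functions $I_\lambda$ have bounded overlap and $\int|I_\lambda|\asymp2^{-j}$, so $\int_0^1\max_\lambda|I_\lambda|\gtrsim1$.

Jensen's inequality over the responses shows that $\E\int_0^1|B_w(t)|\,dt\le\mathcal R$ for admissible $w$, where
\[
B_w(t):=\sum_iv_i(X)F_w(t|X_i)+G(t|X)-F_w(t|X).
\]
Let $Q$ be the cube that contains $X$, and put $Z:=\sum_iv_i(X)b_Q(X_i)-b_Q(X)$. If $w'$ is obtained from $w$ by flipping $w_{Q\lambda}$, then $|B_w(t)|+|B_{w'}(t)|\ge2\eps a|I_\lambda(t)||Z|$. For at least half of the patterns $w$, both $w$ and $w'$ are admissible. So the average over $w$ of $|B_w(t)|\1(w\text{ admissible})$ is at least $\frac12\eps a|Z|\max_\lambda|I_\lambda(t)|$. Integrating gives
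\begin{align}\label{eq.bias}
\E|Z|\lesssim\mathcal R/a .
\end{align}

The number $n_Q$ of design points in $Q$ has mean $nh^d\asymp a^{-2}$, and $b_Q(X)=1$ with probability at least $2^{-d}$. By \eqref{eq.variance}, \eqref{eq.bias} and Markov's inequality, the four events
\[
b_Q(X)=1,\qquad\|v(X)\|_2\le C\mathcal R,\qquad|Z|\le C\mathcal R/a,\qquad n_Q\le Ca^{-2}
\]
occur together with positive probability if $C$ is large. On their intersection,
\[
1=b_Q(X)\le|Z|+\|v(X)\|_2\sqrt{n_Q}\lesssim\mathcal R/a .
\]
Thus $\mathcal R\gtrsim a\asymp n^{-\beta_*/(2\beta_*+d)}$.
\end{proof}

\end{document}
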